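\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

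\title{\textbf{Static Supply Rates Determine the Plant:\\
Rigidity of Dissipativity Learning in\\ Reproducing Kernel Hilbert Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Dissipativity learning is meant to replace the identification of a plant by the
estimation of something simpler, namely the supply rates for which the plant is
dissipative. This work proves that, once the supply rates are built from a universal
reproducing kernel Hilbert space (RKHS) or range over all polynomials, they determine
the entire input--output dynamics. For a continuously differentiable discrete-time plant
with fading memory and relative degree one, the fading-memory systems that have the same
\emph{static} supply rates are exactly the time-interleaved copies of the plant. The state
is hidden, its dimension is unknown, and observability is not assumed. For analytic,
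strictly proper plants, rigidity holds without the condition on the relative degree,
whereas for $C^\infty$ plants that condition cannot be dropped. Furthermore, for stable
nonlinear autoregressive plants, the largest difference between the dissipation margins
of two plants is shown to equal the distance between their models, up to a logarithmic
factor. Learning all of these margins is therefore statistically equivalent to system
identification, however the data are collected.

\section{Introduction}\label{sec_introduction}
A system is dissipative when the growth of a state-dependent storage function is bounded
by a supply rate, which depends only on inputs and outputs~\cite{Willems}. Since a supply
rate is enough for many control designs, it is attractive to learn supply rates from data
and never build a model. This is the program of \emph{dissipativity learning control}
of Tang and Daoutidis~\cite{TD19,TD21}, in which one estimates the set of valid supply
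rates, called the dissipativity set, and then selects a member of it for synthesis. The
premise is that this set is a much coarser object than the dynamics. For quadratic supply
rates the premise is correct.

Ye and Tang~\cite{YT25,YT26} made the program nonparametric, by writing the storage and the
supply as quadratic forms of Hilbert--Schmidt operators on kernel features. They retain
the motivation that a property is simpler to learn than a model. This raises a basic
question: \emph{how much of the plant is contained in its nonparametric dissipativity
set?} One expects a great deal to be lost. The total supply $\sum_t s(y_t,u_t)$ is
unchanged when the samples are shuffled, so a static supply rate sees only the histogram
of a trajectory. It sees neither the order of the samples nor the state.

In this work, we show that for a broad class of plants the only information lost is the
time scale. The results are as follows.
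\begin{itemize}
\item A $C^1$ plant with fading memory and relative degree one is determined by its
dissipativity set, up to replacing the unit delay by $m$ unit delays
(Theorem~\ref{thm_smooth}). Moreover, no such plant satisfies all the dissipation
inequalities of a different one. This holds both for the kernel supply rates
of~\cite{YT25} and for polynomial supply rates in the classical sense of Willems.
\item Analytic, strictly proper plants are determined in the same way, with any dead time
and any degeneracy (Theorem~\ref{thm_analytic}). Plants with several steady states are
covered under a detectability condition (Corollary~\ref{cor_local}).
\item For nonlinear autoregressive plants, a model error $\delta$ is always exposed by one
$1$-Lipschitz supply rate, whose margin changes by $\delta$ up to a logarithmic factor
(Theorem~\ref{thm_error}). Estimating all margins and estimating the model thus have the
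same error rates up to logarithms (Corollary~\ref{cor_learning}).
\end{itemize}
The mechanism is that the unordered scatter plot of a generic periodic trajectory can be
put back in order in only one way, and that a single supply rate can test whether a plant
is able to stay on a given scatter plot.

The closest earlier results concern linear systems and a prescribed quadratic supply rate.
Van Waarde et al.~\cite{vW22,vW26} showed that, under an inertia condition, noise-free data
can certify dissipativity only if they identify the system. Tu, Boczar and
Recht~\cite{TBR} gave lower bounds for $\cH_\infty$-norm estimation that are comparable to
the cost of identification. These are statements about the data that a certificate
requires. Our statement is that the certified properties themselves contain the model.
For autonomous systems, an invariant measure does not determine the dynamics, and
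Botvinick-Greenhouse, Martin and Yang~\cite{BMY} restore identifiability through time-delay
coordinates. Here no delayed variable enters the supply rate, and the freedom to vary the
input is used instead. Among our tools, Lemma~\ref{lem_margin} is the standard duality of
ergodic optimization~\cite{Jenkinson}. The identity~\eqref{eq_schedule} is a robust pattern
of synchrony in the spirit of~\cite{SGP}, and the use of prime periods was suggested by the
fact that isomorphic circulant graphs of prime order differ by a multiplier~\cite{Turner}.
To our knowledge, the recovery of a system from its supply rates has not been established
before.

Section~\ref{sec_systems} fixes the class of systems, and Section~\ref{sec_sets} defines
the dissipativity sets. The rigidity theorems are proved in Section~\ref{sec_rigidity} and
their quantitative form in Section~\ref{sec_error}. Section~\ref{sec_examples} treats the
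distillation column of~\cite{YT25} and a counterexample, and Section~\ref{sec_conclusion}
concludes.

{\it Notations}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced
matrix norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. The rank-one operator
$g\otimes g'$ maps $v$ to $\langle g',v\rangle g$. The integers modulo $p$ form $\Z_p$, and
the components of $a\in\cU^p$ are indexed by $\Z_p$. A prime marks the objects of a second
system $\Sigma'$ and never denotes a derivative. The indicator of a condition is
$\mathbf 1\{\cdot\}$.

\section{Dissipative Systems}\label{sec_systems}
We study systems of the form
\begin{equation}\label{eq_system}
\Sigma:\qquad x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t).
\end{equation}
The state set $\cX\subset\R^{n_x}$ is compact and convex. The input and output sets
$\cU\subset\R^{n_u}$ and $\cY\subset\R^{n_y}$ are compact boxes with $0$ in their
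interiors. The maps $f,h$ are $C^1$ near $\cX\times\cU$ and send this set into $\cX$ and
$\cY$, with $0\in\cX$, $f(0,0)=0$ and $h(0,0)=0$. We put $z_t=(y_t,u_t)$ and
$\cZ=\cY\times\cU$. Two systems under comparison share $\cZ$, but their state spaces are
unrelated.

The system is \emph{analytic} if $f,h$ are real analytic, and \emph{strictly proper} if $h$
does not depend on $u$. It has \emph{relative degree one} if it is strictly proper and the
matrix $\partial_u[h(f(x,u))]$ is nonzero at every point of $\cX\times\cU$. No rank
condition is imposed.

\begin{definition}[\cite{Willems}]\label{def_diss}
The system $\Sigma$ is \emph{dissipative} with supply rate $s:\cZ\to\R$ if there is a
storage function $V:\cX\to[0,\infty)$ with $V(0)=0$ and
$V(f(x,u))-V(x)\le s(h(x,u),u)$ on $\cX\times\cU$.
\end{definition}

We use Willems' criterion: $\Sigma$ is dissipative exactly when the available storage
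$\sup\{-\sum_{t=0}^{n-1}s(z_t)\}$, where the supremum is over $n\ge0$ and all inputs, is
finite for every $x_0$ and vanishes at $x_0=0$.

\begin{assumption}[Fading memory]\label{as_fading}
There are $C_0$ and $\lambda<1$ such that $\|\partial x_t/\partial x_0\|\le C_0\lambda^t$
along all trajectories.
\end{assumption}

Under this assumption, two trajectories with the same input converge exponentially. An input
given on the whole past therefore determines a unique trajectory, and
\begin{equation}\label{eq_response}
y_t=F(u_t,u_{t-1},u_{t-2},\ldots)
\end{equation}
for a \emph{response map} $F$ that is continuous in the product topology
(cf.~\cite{BC}). Knowing $F$ is the same as knowing all responses from $x_0=0$. By the chain
rule, the derivative $\partial_kF$ with respect to $u_{t-k}$ is continuous, and the
\emph{influences} $\iota_k\eqdef\sup\|\partial_kF\|$ decay exponentially. In particular,
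$|F(v)-F(w)|\le\sum_k\iota_k|v_k-w_k|$, and the chain rule applies termwise when arguments
of $F$ are repeated. The response to a $p$-periodic input is
\[
F_p:\cU^p\to\cY^p,\qquad F_p(a)_i\eqdef F(a_i,a_{i-1},\ldots).
\]
This map is $C^1$. If $\Sigma$ is analytic, then so is $F_p$, by the implicit function
theorem, because the monodromy matrix has spectral radius less than one. Since $F$ is
continuous, it is determined by $F_p$ for any infinite set of periods $p$.

\begin{definition}
For an integer $m\ge1$, the \emph{interleaving} $\Sigma^{[m]}$ is the system
$x_{t+m}=f(x_t,u_t)$, $y_t=h(x_t,u_t)$, with state set $\cX^m$. It runs $m$ copies of
$\Sigma$ in turn. Under Assumption~\ref{as_fading}, its response map is
$F^{[m]}(v_0,v_1,\ldots)=F(v_0,v_m,v_{2m},\ldots)$.
\end{definition}

For a linear system, interleaving replaces the transfer function $G(\xi)$ by $G(\xi^m)$.

\section{Dissipativity sets and their invariance}\label{sec_sets}
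\subsection{Kernel and polynomial supply rates}
Let $\phi:\cZ\to\cH_z$ and $\psi:\cX\to\cH_x$ be the canonical features of continuous
kernels. We assume that the kernels are universal, meaning that $\cH_z$ and $\cH_x$ are
dense in the continuous functions. Gaussian and Mat\'ern kernels qualify. As
in~\cite{YT25}, self-adjoint Hilbert--Schmidt operators $\Pi$ and $P$ define
$s_\Pi(z)=\langle\phi(z),\Pi\phi(z)\rangle$ and
$V_P(x)=\langle\psi(x),P\psi(x)\rangle$. The operator $g\otimes g$ gives the function
$g^2$. Hence every continuous function is a uniform limit of such forms, and a nonnegative
one is a uniform limit of forms with positive semidefinite operators.

\begin{definition}
The \emph{kernel dissipativity set} $\cD(\Sigma)$ consists of all $\Pi$ for which there are
$P\succeq0$ and $\rho>0$ such that
\begin{equation}\label{eq_svm}
s_\Pi(h(x,u),u)+V_P(x)-V_P(f(x,u))\ge\rho\qquad\text{on }\cX\times\cU .
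\end{equation}
The \emph{polynomial dissipativity set} $\cW(\Sigma)$ consists of all polynomials $s$ with
$s(0)=0$ for which $\Sigma$ is dissipative in the sense of Definition~\ref{def_diss}.
\end{definition}

Inequality~\eqref{eq_svm} is the margin constraint of the one-class support vector machine
in~\cite{YT25}, imposed on the whole population. For any continuous $s$, the best
\emph{dissipation margin} is
\[
\rho_\Sigma(s)\eqdef\sup_{V\in C(\cX)}\ \min_{x,u}\,
\big[s(h(x,u),u)+V(x)-V(f(x,u))\big].
\]
It is $1$-Lipschitz in $s$ for the uniform norm. By telescoping, it is at most the average
of $s$ over any periodic trajectory.

\begin{lemma}\label{lem_margin}
\textnormal{(a)} $\Pi\in\cD(\Sigma)$ if and only if $\rho_\Sigma(s_\Pi)>0$.
\textnormal{(b)} If $\sum_{t=0}^{N-1}s(z_t)\ge\theta$ on all trajectories, then
$\rho_\Sigma(s)\ge\theta/N$.
\textnormal{(c)} Under Assumption~\ref{as_fading}, $\rho_\Sigma(s)$ is the infimum of the
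averages of $s$ over periodic trajectories.
\end{lemma}
\begin{proof}
For (a), add a constant to a continuous $V$ to make it nonnegative, and approximate it by
some $V_P$. For (b), let $W_n(x)$ be the least supply over $n$ steps from $x$. It is
continuous, and $W_{n+1}(x)\le s(z)+W_n(f(x,u))$. Summing over $0\le n<N$ shows that
$V=-\frac1N\sum_{n<N}W_n$ has margin at least $\min W_N/N$. For (c), compare a trajectory of
length $N$ with the periodic trajectory obtained by repeating its input. Their outputs at
time $t<N$ differ by $O(\lambda^t)$, so their average supplies differ by $o(1)$, uniformly as
$N\to\infty$. Now apply (b).
\end{proof}

\begin{lemma}\label{lem_invariance}
Under Assumption~\ref{as_fading}, the sets $\cD(\Sigma)$ and $\cW(\Sigma)$ depend only on
$F$, and they do not change when $F$ is replaced by $F^{[m]}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_margin}, $\cD(\Sigma)$ is determined by periodic averages. A polynomial is
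Lipschitz on $\cZ$, so changing the initial state changes its total supply by a bounded
amount. Thus a polynomial with $s(0)=0$ lies in $\cW(\Sigma)$ exactly when its total supply
is nonnegative on all finite trajectories from rest. Both criteria involve only $F$.
A trajectory of $\Sigma^{[m]}$ splits into $m$ trajectories of $\Sigma$. Conversely,
repeating each sample of a trajectory of $\Sigma$ exactly $m$ times gives a trajectory of
$\Sigma^{[m]}$. These operations preserve periodicity and starting from rest, so both
criteria are invariant.
\end{proof}

\subsection{The quadratic case}
Quadratic supply rates lose much more than the time scale. The following standard
computation gives a continuum of plants that they cannot distinguish.

\begin{prop}\label{prop_quadratic}
For $0<\alpha<1$, let $\Sigma_\alpha$ be a stable linear realization of
$G_\alpha(\xi)=\frac{1-\alpha\xi}{\xi(\xi-\alpha)}$ on an invariant ellipsoid. A quadratic
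form $s$ lies in $\cW(\Sigma_\alpha)$ if and only if $s(y,u)\ge\mu(u^2-y^2)$ on $\R^2$ for
some $\mu\ge0$. This condition does not involve $\alpha$.
\end{prop}
\begin{proof}
The condition is sufficient because $G_\alpha$ is all-pass. Conversely, every real $g$ with
$0<|g|<1$ equals $G_\alpha(\xi)$ for some complex $\xi$ with $|\xi|>1$. For small
$\epsilon$, the real and imaginary parts of $\epsilon\xi^t(g,1)$, $t\le0$, are
$\ell^2$ limits of trajectories from rest. Their supplies add up to a positive multiple of
$s(g,1)$. Hence $s\ge0$ wherever $u^2\ge y^2$, and the S-lemma provides $\mu$.
\end{proof}

\section{Rigidity of dissipativity in RKHS}\label{sec_rigidity}
Throughout this section, $\cS$ stands for either $\cD$ or $\cW$. The next two theorems are
converses of Lemma~\ref{lem_invariance}.

\begin{theorem}\label{thm_smooth}
Let $\Sigma$ and $\Sigma'$ satisfy Assumption~\ref{as_fading}, and let $\Sigma$ have
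relative degree one. The following are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] $\cS(\Sigma')=\cS(\Sigma)$.
\item[\textnormal{(ii)}] $\cS(\Sigma')\supseteq\cS(\Sigma)$, and the linearization of
$\Sigma'$ has memory, that is, $\partial_eF'(0)\ne0$ for some $e\ge1$.
\item[\textnormal{(iii)}] $F'=F^{[m]}$ for some integer $m\ge1$.
\end{enumerate}
In particular, if both systems have relative degree one, then
$\cS(\Sigma)\subseteq\cS(\Sigma')$ implies $F'=F$.
\end{theorem}

\begin{theorem}\label{thm_analytic}
Let $\Sigma$ and $\Sigma'$ be analytic and strictly proper, and let them satisfy
Assumption~\ref{as_fading}. Then $\cS(\Sigma)=\cS(\Sigma')$ if and only if
$F^{[m]}=(F')^{[m']}$ for some integers $m,m'\ge1$.
\end{theorem}

\begin{remark}
Some memory has to be required in (ii), since the steady-state map
$y_t=F(u_t,u_t,\ldots)$ satisfies every dissipation inequality of $\Sigma$. The plants of
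Proposition~\ref{prop_quadratic} have relative degree one. Hence, for $\alpha\ne\beta$, some
polynomial supply rate is valid for $\Sigma_\alpha$ and invalid for $\Sigma_\beta$.
\end{remark}

The proofs have three stages. An inclusion of dissipativity sets forces $\Sigma$ to run on
the scatter plot of each periodic trajectory of $\Sigma'$, in some order. For generic inputs
this order is locally constant, so the resulting identity can be differentiated. The
derivatives then reveal the order.

\subsection{From supply rates to schedules}
\begin{definition}
We say that $\Sigma$ \emph{replays} $\Sigma'$ if the following holds. Whenever a periodic
trajectory of $\Sigma'$ has the set of values $\cA=\{z'_t\}$ and $0\notin\cA$, there is a
trajectory of $\Sigma$ on $t\le0$ with $z_0\in\cA$ and $z_t\in\cA\cup\{0\}$ for all $t\le0$.
\end{definition}

The point $0$ is allowed because the supply rates in $\cW$ vanish there. The next lemma does
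not use Assumption~\ref{as_fading}.

\begin{lemma}\label{lem_replay}
If $\cS(\Sigma)\subseteq\cS(\Sigma')$, then $\Sigma$ replays $\Sigma'$.
\end{lemma}
\begin{proof}
Suppose that the property fails for $\cA$. Put
\[
q(z)=\prod_{\zeta\in\cA}|z-\zeta|^2,\qquad q_0(z)=|z|^2q(z),\qquad
R=1+\max_{z\in\cZ}|z|^2 .
\]
There are $N$ and $\theta>0$ such that, on every trajectory segment of $\Sigma$,
\begin{equation}\label{eq_window}
q(z_t)\le\theta\quad\Longrightarrow\quad\sum_{k=0}^Nq_0(z_{t-k})\ge\theta .
\end{equation}
Otherwise, violating segments with $\theta=1/N$, shifted to end at time $0$, would have a
subsequence converging to a trajectory of the excluded kind.

By~\eqref{eq_window}, the sum of $q$ over any $N+1$ consecutive times is at least
$\theta/R$. Thus $\rho_\Sigma(q)>0$ by Lemma~\ref{lem_margin}(b), whereas
$\rho_{\Sigma'}(q)\le0$. If $s_\Pi$ is uniformly close to $q-\rho_\Sigma(q)/2$, then
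$\Pi\in\cD(\Sigma)\setminus\cD(\Sigma')$.

Next, let $\epsilon=\theta/(2R(N+1))$ and $s(z)=|z|^2(q(z)-\epsilon)$. Then
$s\ge q_0/2-\epsilon R\,\mathbf 1\{q\le\theta\}$. On a trajectory over $0\le t<n$, the number
of times $t\ge N$ with $q(z_t)\le\theta$ is at most $(N+1)\theta^{-1}\sum_tq_0(z_t)$,
by~\eqref{eq_window}. Hence $\sum_ts(z_t)\ge-\epsilon RN$. A trajectory from rest extends
backward by zeros, so the same count then covers all $t\ge0$ and gives $\sum_ts(z_t)\ge0$.
Therefore $s\in\cW(\Sigma)$. But $s<0$ on $\cA$, so $s\notin\cW(\Sigma')$.
\end{proof}

Fix a period $p$. For $a\in\cU^p$, write $b(a)\eqdef F'_p(a)$ and
\begin{equation}\label{eq_J}
J_{ij}(a)\eqdef\frac{\partial b_i}{\partial a_j}
=\sum_{k\ge0:\ k\equiv i-j\ (\mathrm{mod}\ p)}\partial_kF'(a_i,a_{i-1},\ldots),
\qquad i,j\in\Z_p .
\end{equation}
We add a symbol $*$ for the origin, with $a_*=0$, $b_*=0$ and $J_{*j}=0$. A \emph{schedule}
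is a periodic sequence $\omega:\Z\to\Z_p\cup\{*\}$ that is not identically $*$. Its period
need not be $p$. Open subsets of $\cU^p$ are understood in the relative topology.

\begin{lemma}\label{lem_schedule}
Let both systems satisfy Assumption~\ref{as_fading}, and let $\Sigma$ be strictly proper and
replay $\Sigma'$. Suppose that the $p+1$ vectors $b_i(a)$, $i\in\Z_p\cup\{*\}$, are distinct
on a nonempty open set $\cO\subseteq\cU^p$. Then there are a schedule $\omega$ and a
nonempty open subset of $\cO$ on which, for all $t\in\Z$ and $j\in\Z_p$,
\begin{align}
b_{\omega_t}(a)&=F(a_{\omega_t},a_{\omega_{t-1}},\ldots),\label{eq_schedule}\\
J_{\omega_t,j}(a)&=\sum_{k\ge1:\ \omega_{t-k}=j}
\partial_kF(a_{\omega_t},a_{\omega_{t-1}},\ldots).\label{eq_derivative}
\end{align}
\end{lemma}
\begin{proof}
Fix $a\in\cO$. Replaying gives a sequence $(\omega_t)_{t\le0}$ with $\omega_0\ne*$ that
satisfies~\eqref{eq_schedule} for $t\le0$. Choose $n$ so that
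$\operatorname{diam}(\cU)\sum_{k>n}\iota_k$ is smaller than all distances between the
$b_i(a)$. Since $\Sigma$ is strictly proper, the window
$(\omega_{t-n},\ldots,\omega_{t-1})$ then determines $\omega_t$. Successive windows thus
form an orbit of a map on a finite set. Some window occurs at arbitrarily early times. It
is a periodic point of this map, so the whole sequence is periodic and extends to a
schedule satisfying~\eqref{eq_schedule} for all $t$.

There are countably many schedules, and each satisfies~\eqref{eq_schedule} on a closed set
of $a$. These sets cover $\cO$. By the Baire category theorem, one of them contains an open
subset of $\cO$. Differentiating there gives~\eqref{eq_derivative}.
\end{proof}

\subsection{Recovering the order of the samples}
The difficulty in~\eqref{eq_derivative} is that a repeated symbol produces several terms,
which may cancel. The next lemma shows that one symbol which has not appeared for a long
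time excludes all short-range repetitions afterward.

Fix $c>0$ and integers $K\ge2$ and $p>K^2$. We say that row $i$ of a block matrix $J$ has
\emph{lag} $d\in\{1,\ldots,K\}$ if
\[
\|J_{i,i-d}\|\ge 3c/4\qquad\text{and}\qquad\|J_{i,i-r}\|\le c/4\quad\text{for }0\le r<d .
\]
A row has at most one lag.

\begin{lemma}\label{lem_order}
Let $J_{ij}$ be matrices with $J_{*j}=0$, and let $\omega:\Z\to\Z_p\cup\{*\}$ be any
sequence. Suppose that, for $i,j\in\Z_p$ and $0\le t\le T$,
\begin{enumerate}
\item[\textnormal{(P1)}] $\|J_{ij}\|\le c/4$ unless $i-j\in\{0,\ldots,K\}$;
\item[\textnormal{(P2)}] $\|J_{\omega_t,j}\|\le c/4$ if
$j\notin\{\omega_{t-1},\ldots,\omega_{t-K}\}$;
\item[\textnormal{(P3)}] $\|J_{\omega_t,j}\|\ge3c/4$ if $j=\omega_{t-1}$ and
$j\notin\{\omega_{t-2},\ldots,\omega_{t-K}\}$.
\end{enumerate}
Suppose also that more than $K^2$ elements of $\Z_p$ occur at the times $K^2\le t\le T_0$.
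Then, for $T_0+K<t\le T$, we have $\omega_t\ne*$, row $\omega_t$ has a lag $d$, and
$\omega_{t-1}=\omega_t-d$.
\end{lemma}
\begin{proof}
For $\omega_t\ne*$, let $\alpha_t\in\{1,2,\ldots,\infty\}$ be the time elapsed since the
previous occurrence of $\omega_t$. Suppose that $K^2<t\le T$, $j=\omega_{t-1}\ne*$ and
$\alpha_{t-1}>K$. By (P3), $\|J_{\omega_t,j}\|\ge3c/4$. Hence $\omega_t\ne*$, and
$\omega_t-j\in\{0,\ldots,K\}$ by (P1). If $\omega_{t-r}=\omega_t$ with $1\le r\le K^2$, then
(P2) at time $t-r$ places an occurrence of $j$ in $[t-r-K,\,t-r-1]$, so that
$\alpha_{t-1}\le r+K-1$. In particular $r\neq1$. We have shown that
\begin{equation}\label{eq_age}
\alpha_t\ge\min\{K^2+1,\ \alpha_{t-1}-K+1\},\qquad
\omega_t-\omega_{t-1}\in\{1,\ldots,K\}.
\end{equation}

Some element of $\Z_p$ occurs in $[K^2,T_0]$ but not in $[0,K^2-1]$. At its first
nonnegative time of occurrence $t_0$, we have $\alpha_{t_0}\ge K^2+1$. Applying~\eqref{eq_age}
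repeatedly gives $\alpha_{t_0+r}\ge K^2+1-r(K-1)>K$ for $0\le r\le K$.

Now let $t_0+K\le t\le T$, and suppose inductively that the last $K$ increments of $\omega$
up to time $t$ lie in $\{1,\ldots,K\}$. The differences $\omega_t-\omega_{t-k}$,
$k=1,\ldots,K$, are then represented by strictly increasing integers in $[1,K^2]$. As
$p>K^2$, we get $\alpha_t>K$, and~\eqref{eq_age} continues the induction. With
$d=\omega_t-\omega_{t-1}$, the same observation shows that no $\omega_t-r$ with $0\le r<d$
is among $\omega_{t-1},\ldots,\omega_{t-K}$. By (P2) and (P3), row $\omega_t$ has lag $d$.
\end{proof}

\subsection{Plants of relative degree one}
\begin{proof}[Proof of Theorem~\ref{thm_smooth}]
Lemma~\ref{lem_invariance} shows that (iii) implies (i).

\emph{(i) implies (ii).} Suppose that $\partial_kF'(0)=0$ for all $k\ge1$, and let
$D=\partial_0F'(0)$. Let $G$ be the Jacobian of $F_p$ at $0$. For large $p$ its blocks
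$G_{i,i-1}$ are nonzero. Hence there is $a$ with $a_i\ne0$ and $(Ga)_i\ne Da_i$ for every
$i$. By Lemma~\ref{lem_replay}, $\Sigma'$ replays the periodic trajectory of $\Sigma$ with
input $\epsilon a$. All inputs of the replaying trajectory are $O(\epsilon)$, so it has
$y_0-Du_0=o(\epsilon)$. On the other hand, $z_0$ is one of the original samples, so
$y_0-Du_0=\epsilon((Ga)_i-Da_i)+o(\epsilon)$ for some $i$. This is impossible for small
$\epsilon$.

\emph{(ii) implies (iii).} By compactness, $c\eqdef\inf\|\partial_1F\|>0$. Choose
$K\ge\max\{e,2\}$ with $\sum_{k>K}\iota_k\le c/4$ and $\sum_{k>K}\iota'_k\le c/4$. Let
$p>K^2$ be prime. Let $\cG$ be the open set of all $a\in\cU^p$ such that
\begin{enumerate}
\item[(G1)] the $p$ block rows of $J(a)$ are pairwise distinct, and
\item[(G2)] for some $r\in\{1,\ldots,K\}$, we have $J_{i,i-r}(a)\ne0$ for all $i\in\Z_p$.
\end{enumerate}

\emph{Step 1: $0\in\cG$ for large $p$.} The matrix $J(0)$ is block circulant, and
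$J_{i,i-e}(0)\to\partial_eF'(0)\ne0$ as $p\to\infty$. This gives (G2). If two rows were
equal, then all blocks would be equal, because $p$ is prime. Then
$p\|J_{i,i-e}(0)\|\le\sum_k\iota'_k$, which fails for large $p$.

\emph{Step 2: on $\cG$, the response of $\Sigma'$ is a reordered response of $\Sigma$.}
For $d\in\{1,\ldots,K\}^p$, put $\pi(i)=i-d_i$. Let $\cE_d$ be the set of all $a\in\cU^p$
such that, for every $i\in\Z_p$,
\[
\text{row $i$ of $J(a)$ has lag $d_i$}\qquad\text{and}\qquad
b_i(a)=F(a_i,a_{\pi(i)},a_{\pi^2(i)},\ldots).
\]
These finitely many sets are closed and pairwise disjoint. We claim that they cover $\cG$.

On $\cG$, each difference $b_i-b_j$ with distinct $i,j\in\Z_p\cup\{*\}$ has nonzero
derivative, so its zero set is nowhere dense. By Lemmas~\ref{lem_replay}
and~\ref{lem_schedule}, a dense set of $a\in\cG$ therefore has a schedule
satisfying~\eqref{eq_schedule} and~\eqref{eq_derivative}. Fix such an $a$. If $i\in\Z_p$
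occurs in the schedule, then so does $i-r$, by (G2) and~\eqref{eq_derivative}. Thus all of
$\Z_p$ occurs. Property (P1) follows from~\eqref{eq_J}, and (P2) and (P3) follow for all $t$
from~\eqref{eq_derivative} and the choice of $K$. By Lemma~\ref{lem_order} and periodicity,
each row $i$ has a lag $d_i$, and $\omega_{t-1}=\pi(\omega_t)$ for all $t$.
Now~\eqref{eq_schedule} says that $a\in\cE_d$. Since the union of the $\cE_d$ is closed, the
claim follows.

\emph{Step 3: continuation.} As $J(0)$ is circulant, the point $0$ lies in
$\cE\eqdef\cE_{(m,\ldots,m)}$ for some $m\le K$. We show that $\cE\subseteq\cG$. On $\cE$,
(G2) holds with $r=m$. If rows $i$ and $j$ are equal, then $\|J_{j,i-m}\|\ge3c/4$. By (P1)
and the definition of the lag, this forces $j-i\in\{0,\ldots,K-m\}$. The same holds for
$i-j$, and $p>2K$, so $i=j$. This gives (G1).

Consequently, $\cE$ is obtained from $\cG$ by removing the other closed sets $\cE_d$. It is
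thus open, closed and nonempty, so $\cE=\cU^p$. This means that $F'$ and $F^{[m]}$ agree on
all $p$-periodic inputs. Some $m\le K$ occurs for infinitely many primes, and hence
$F'=F^{[m]}$.

Finally, if $\Sigma'$ has relative degree one, then (ii) holds with $e=1$ as soon as the
inclusion holds, and $\partial_1F'\ne0$ forces $m=1$.
\end{proof}

\subsection{Analytic plants}
Without a relative degree, no lag is guaranteed to have a nonvanishing derivative. We
compare the influences of the two systems instead.

\begin{proof}[Proof of Theorem~\ref{thm_analytic}]
Sufficiency follows from Lemma~\ref{lem_invariance}. For necessity, we use only that the two
systems replay each other, which holds by Lemma~\ref{lem_replay}.

\emph{Step 1: reductions.} If $F\equiv0$, then replaying gives $\prod_i|b_i(a)|^2=0$ whenever
all $a_i\ne0$. By analyticity and cyclic symmetry, $b\equiv0$ for every $p$, so
$F'\equiv0$. By symmetry, we may assume that neither map vanishes identically.

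Let $g=\gcd\{k:\iota_k>0\}$. Then $F=\tilde F^{[g]}$, where $\tilde F$ is the response map of
the analytic system obtained by holding each input for $g$ steps. Replaying is preserved
when either system is replaced in this way: repeat the samples of the periodic trajectory,
and subsample the replaying one. We may therefore assume that $g=g'=1$, and it remains to
prove $F=F'$.

\emph{Step 2: a global schedule.} For $0\le r<p$, put
$\iota'_{r,p}=\sup_a\|J_{i,i-r}(a)\|$, which does not depend on $i$. By~\eqref{eq_J}, we have
$\sum_r\iota'_{r,p}\le\sum_k\iota'_k$, and $\iota'_{r,p}\to\iota'_r$ as $p\to\infty$. Let $p$
be a large prime. No $b_i$ with $i\in\Z_p$ vanishes identically. If two of them were
identical, then all would be, so all $\iota'_{r,p}$ would be equal and of size $O(1/p)$.
This is impossible. By analyticity, the $b_i(a)$ are therefore distinct and nonzero on an
open set. Lemma~\ref{lem_schedule} provides a schedule $\omega$, and by analytic
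continuation~\eqref{eq_schedule} and~\eqref{eq_derivative} hold on all of $\cU^p$.

For $\omega_t\ne*$ and $k\ge1$, let $\sigma_t(k)\in\{0,\ldots,p-1\}$ represent
$\omega_t-\omega_{t-k}$, with $\sigma_t(k)=\infty$ if $\omega_{t-k}=*$.
Then~\eqref{eq_derivative} gives
\begin{equation}\label{eq_mass}
\iota'_{r,p}\le\sum_{k:\ \sigma_t(k)=r}\iota_k .
\end{equation}

\emph{Step 3: influences do not merge.} Take any sequence of such maps $\sigma_t$ with
$p\to\infty$, where $t$ may depend on $p$. A subsequence converges pointwise to a map
$\sigma$ with values in $\{0,1,\ldots,\infty\}$. By~\eqref{eq_mass} and dominated
convergence, $\iota'_r\le\sum_{\sigma(k)=r}\iota_k$ for all $r$. Hence
$\sum\iota'_r\le\sum\iota_k$. Exchanging the two systems gives the reverse inequality.
Therefore $\iota'_r=\sum_{\sigma(k)=r}\iota_k$ for all $r$, and $\sigma$ is finite on the
support of $\iota$.

It follows that $\sum(\iota'_r)^2\ge\sum\iota_k^2$, with equality only if $\sigma$ is
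injective on this support. Exchanging the systems again shows that equality holds. Thus
$\sigma$ is a bijection between the supports of $\iota$ and $\iota'$, and
$\iota'_{\sigma(k)}=\iota_k$ there.

Choose $\theta>0$ so that both finite sets $\Lambda=\{k:\iota_k\ge\theta\}$ and
$\Lambda'=\{k:\iota'_k\ge\theta\}$ have greatest common divisor one. Every limit $\sigma$
maps $\Lambda$ bijectively onto $\Lambda'$. Hence, for all large primes, so does every
$\sigma_t$ with $\omega_t\ne*$.

\emph{Step 4: a maximum principle.} A nonempty periodic subset of $\Z$ that is closed under
subtracting elements of $\Lambda$ equals $\Z$. Applied to $\{t:\omega_t\ne*\}$, this shows
that $*$ never occurs. For $j,k\in\Lambda$,
\[
\sigma_t(j)+\sigma_{t-j}(k)=\sigma_t(k)+\sigma_{t-k}(j).
\]
Indeed, both sides represent $\omega_t-\omega_{t-j-k}$, and both are less than $p$ when
$p>2\max\Lambda'$. Sum over $k\in\Lambda$. The sums of $\sigma_{t-j}(k)$ and of
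$\sigma_t(k)$ both equal $\sum_{r\in\Lambda'}r$, and so
\[
\sigma_t(j)=\frac1{|\Lambda|}\sum_{k\in\Lambda}\sigma_{t-k}(j).
\]
The set of $t$ that maximize $\sigma_t(j)$ is thus periodic and closed under subtracting
elements of $\Lambda$. Hence $\sigma_t(j)=\sigma_0(j)$ for all $t$.

It follows that $\omega_t-\omega_{t-1}$ has every $j\in\Lambda$ as a period, so it is a
constant $\gamma\in\Z_p$. Then $\sigma_0(j)\equiv j\gamma$, and
$k\sigma_0(j)\equiv j\sigma_0(k)$ for $j,k\in\Lambda$. For $p>\max\Lambda\cdot\max\Lambda'$
the latter is an equality of integers. Thus $\sigma_0$ acts on $\Lambda$ as multiplication
by a positive rational number. This number is one, because $\Lambda$ and $\Lambda'$ both
have greatest common divisor one. As $p$ is prime, $\gamma=1$. Now~\eqref{eq_schedule} reads
$F'_p=F_p$. This holds for all large primes, and so $F'=F$.
\end{proof}

Analyticity also allows Assumption~\ref{as_fading} to be replaced by conditions at one
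equilibrium. The plants may then have other steady states or limit cycles.

\begin{corollary}\label{cor_local}
Let $\Sigma$ and $\Sigma'$ be analytic and strictly proper. For each of them, suppose that
the origin is interior to the state set, that $\partial_xf(0,0)$ has spectral radius less
than one, and that $z_t=0$ for all $t\le0$ implies $x_0=0$. If $\cS(\Sigma)=\cS(\Sigma')$,
then some interleavings $\Sigma^{[m]}$ and $(\Sigma')^{[m']}$ have the same response from
rest to every input.
\end{corollary}
\begin{proof}
Choose a norm in which $\partial_xf(0,0)$ is a contraction, a small ball $\cX_0$ in this
norm, and then a small box $\cU_0$. The restriction of $\Sigma$ to $\cX_0\times\cU_0$ is a
system satisfying Assumption~\ref{as_fading}. By compactness and the last hypothesis, there
is $r>0$ such that every trajectory on $t\le0$ with $\sup|z_t|\le r$ stays in $\cX_0$. Do the
same for $\Sigma'$, with common $r$ and $\cU_0$. Shrink $\cU_0$ until all periodic
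trajectories of both restrictions have $|z_t|\le r$. By Lemma~\ref{lem_replay}, the
restrictions then replay each other. The preceding proof gives the conclusion for inputs in
$\cU_0$. The output from rest at time $t$ is analytic in $(u_0,\ldots,u_{t-1})$, so the
conclusion extends to $\cU$.
\end{proof}

\section{Error Analysis for Identification from Dissipativity}\label{sec_error}
A learning method knows dissipation margins only approximately, so we next ask how errors in
the margins propagate to the model. Fix $\ell\ge1$ and $M,c>0$.

\begin{definition}
The class $\cN$ consists of the plants
\[
y_t=\Phi(z_{t-1},\ldots,z_{t-\ell}),
\]
where $\Phi:\cZ^\ell\to\cY$ is $C^2$, $\Phi(0)=0$, the first two derivatives of $\Phi$ have
norm at most $M$, and
\[
\sum_{k=1}^\ell\sup\Big\|\frac{\partial\Phi}{\partial y_{t-k}}\Big\|\le\frac12,\qquad
\inf\Big\|\frac{\partial\Phi}{\partial u_{t-1}}\Big\|\ge c .
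\]
\end{definition}

With the last $\ell$ samples as the state, these plants satisfy Assumption~\ref{as_fading}
and have relative degree one. Differentiating the recursion gives $\iota_k\le2M$ for all $k$,
and $\iota_k\le\frac12\max_{1\le j\le\ell}\iota_{k-j}$ for $k>\ell$. Hence
\[
\iota_k\le\bar\iota_k\eqdef4M\,2^{-k/\ell}.
\]
We compare the dissipativity of two plants through
\[
d_{\rm L}\eqdef\sup_{\operatorname{Lip}(s)\le1}|\rho_\Sigma(s)-\rho_{\Sigma'}(s)|,\qquad
d_{\rm HS}\eqdef\sup_{\|\Pi\|_{\rm HS}\le1}|\rho_\Sigma(s_\Pi)-\rho_{\Sigma'}(s_\Pi)| .
\]

\begin{theorem}\label{thm_error}
There is a constant $C$, depending only on $\ell,M,c$ and $\cZ$, such that any
$\Sigma,\Sigma'\in\cN$ with $\delta\eqdef\sup|F-F'|>0$ satisfy
\begin{equation}\label{eq_equivalence}
\frac{\delta}{C\log^{\ell+2}(2+1/\delta)}\le d_{\rm L}\le\delta .
\end{equation}
If $\cH_z$ is the Sobolev space $H^\nu(\cZ)$ with an equivalent norm, for an integer
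$\nu>1+(n_y+n_u)/2$, then also $d_{\rm L}^{\,\nu}/C_1\le d_{\rm HS}\le C_1d_{\rm L}$, where
$C_1$ depends only on the kernel and on $\cZ$.
\end{theorem}
\begin{proof}
The upper bound in~\eqref{eq_equivalence} follows from Lemma~\ref{lem_margin}(c), by applying
the same periodic input to both plants. For the lower bound, we construct one supply rate.
A volume estimate takes the place of the Baire category theorem.

Let $L=\sum_{k\ge1}\bar\iota_k$, and choose an integer $n_0\ge1$ with $2^{-n_0}L\le c/8$.
Choose $K\ge(n_0+1)\ell$ with $\sum_{k>K}\bar\iota_k\le c/4$. Let $p>K^2$ be the least
integer with $\operatorname{diam}(\cU)\sum_{k>p}\bar\iota_k\le\delta/8$. Then
$p=O(\log(2+1/\delta))$. We keep the notation $b(a)=F'_p(a)$ and $J(a)$, and put
$\zeta_i(a)=(b_i(a),a_i)$.

\emph{Step 1: choice of the scatter plot.} Matching the first $p$ past inputs of a maximizer
of $|F-F'|$ gives $\bar a\in\cU^p$ with $|F_p(\bar a)_0-b_0(\bar a)|\ge3\delta/4$. Let
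$\cQ\subseteq\cU^p$ be a cube of side $c_1\delta$ containing $\bar a$. For a small constant
$c_1$ such a cube exists, since $\delta\le\operatorname{diam}\cY$, and
\begin{equation}\label{eq_gap}
|F_p(a)_0-b_0(a)|\ge\delta/2\qquad\text{on }\cQ .
\end{equation}
For each tuple $I=(i_0,\ldots,i_\ell)\in\Z_p^{\ell+1}$, define the residual
\[
R_I(a)=b_{i_0}(a)-\Phi(\zeta_{i_1}(a),\ldots,\zeta_{i_\ell}(a)).
\]
The vector $b(a)$ solves $b=\Psi(a,b)$, where
$\Psi(a,b)_i=\Phi'((b_{i-1},a_{i-1}),\ldots,(b_{i-\ell},a_{i-\ell}))$. In the norm
$\max_i|\cdot|$, the first two derivatives of $\Psi$ are bounded independently of $p$, and
$\partial_b\Psi$ has norm at most $1/2$. Thus
$J=(\mathrm{Id}-\partial_b\Psi)^{-1}\partial_a\Psi$ is bounded and Lipschitz in this norm,
uniformly in $p$. After decreasing $c_1$, every scalar partial derivative of every $R_I$
therefore varies on $\cQ$ by at most $\tau\eqdef c/(32\sqrt{n_un_y})$.

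Call $I$ \emph{flat} if $\|\partial R_I/\partial a_j\|\le c/16$ on $\cQ$ for all $j$. If $I$
is not flat, then some scalar partial derivative exceeds $2\tau$ in magnitude at one point
of $\cQ$. It then has constant sign and magnitude at least $\tau$ on $\cQ$. By Fubini's
theorem, the set $\{|R_I|\le\epsilon\}$ occupies at most the fraction
$2\epsilon/(\tau c_1\delta)$ of $\cQ$. With $\epsilon=\tau c_1\delta/(4p^{\ell+1})$, we can
thus fix $a\in\cQ$ such that
\begin{equation}\label{eq_flat}
|R_I(a)|\le\epsilon\quad\Longrightarrow\quad I\text{ is flat}.
\end{equation}
Define the $1$-Lipschitz supply rate
\[
s(z)=\min_{i\in\Z_p}|z-\zeta_i(a)| .
\]
It is nonnegative and vanishes on a periodic trajectory of $\Sigma'$, so
$\rho_{\Sigma'}(s)=0$.

\emph{Step 2: $\Sigma$ can follow the plot only in its original order.} Put
\[
\eta=\min\Big\{\frac{\epsilon}{1+\ell M},\ \frac{\delta}{4(L+1)}\Big\},\qquad
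T_0=K^3+K^2,\qquad T=T_0+K+2p .
\]
Suppose that a trajectory of $\Sigma$ on $\Z$ has $s(z_t)\le\eta$ for $-K\le t\le T$. Let
$\omega_t$ be the index of a point $\zeta_i$ nearest to $z_t$. For $\ell-K\le t\le T$, the
tuple $(\omega_t,\ldots,\omega_{t-\ell})$ has residual at most $(1+\ell M)\eta\le\epsilon$,
so it is flat by~\eqref{eq_flat}. Fix $j$ and write $w_t=J_{\omega_t,j}(a)$. For these $t$,
flatness gives
\begin{equation}\label{eq_recursion}
w_t=\sum_{k=1}^\ell\big(A_{t,k}w_{t-k}+B_{t,k}\mathbf 1\{\omega_{t-k}=j\}\big)+E_t,
\qquad\|E_t\|\le c/16 .
\end{equation}
Here $A_{t,k}$ and $B_{t,k}$ are partial derivatives of $\Phi$, so that
$\sum_k\|A_{t,k}\|\le1/2$ and $\|B_{t,1}\|\ge c$. Also, $\|w_t\|\le L$ for every $t$.
Induction on $n$ in~\eqref{eq_recursion} now shows that
\[
\|w_t\|\le2^{-n}L+c/8\quad\text{if }n\ell-K\le t\le T\text{ and }
j\notin\{\omega_{t-1},\ldots,\omega_{t-n\ell}\}.
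\]
For $n=n_0$, the bound is at most $c/4$ and is available for $-\ell\le t\le T$. This proves
(P2). Under the hypothesis of (P3), it gives $\|w_{t-k}\|\le c/4$ for $1\le k\le\ell$.
Then~\eqref{eq_recursion} yields $\|w_t\|\ge c-c/8-c/16\ge3c/4$, which proves (P3).
By~\eqref{eq_J}, (P1) holds and every row of $J(a)$ has lag one.

By (P2), the symbol $\omega_t-1$ therefore occurs within the $K$ steps before $t$. Starting
at $T_0$ and applying this $K^2$ times gives $K^2+1$ distinct symbols in $[K^2,T_0]$.
Lemma~\ref{lem_order} now yields $\omega_t=\omega_{t-1}+1$ for $T-2p<t\le T$.

\emph{Step 3: $\Sigma$ cannot follow that order either.} Choose $t\in(T-p,T]$ with
$\omega_t=0$. Then $|u_{t-k}-a_{-k}|\le\eta$ for $1\le k\le p$, so
$|y_t-F_p(a)_0|\le L\eta+\delta/8$. Since also $|y_t-b_0(a)|\le\eta$, we get
$|F_p(a)_0-b_0(a)|\le3\delta/8$, which contradicts~\eqref{eq_gap}.

Hence every periodic trajectory of $\Sigma$ has $s(z_t)>\eta$ at least once in any $T+K+1$
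consecutive steps. By Lemma~\ref{lem_margin}(c),
\[
\rho_\Sigma(s)-\rho_{\Sigma'}(s)\ge\frac{\eta}{T+K+1}\ge\frac{c_2\,\delta}{p^{\ell+2}}
\]
for a constant $c_2>0$. This proves~\eqref{eq_equivalence}.

\emph{Step 4: kernel supply rates.} The embedding $H^\nu\subset C^1$ makes $\phi$ bounded and
Lipschitz, which gives $d_{\rm HS}\le C_1d_{\rm L}$. Conversely, let $s$ be $1$-Lipschitz.
Constants cancel in $\rho_\Sigma-\rho_{\Sigma'}$, so we may take $s(0)=0$. Extending $s$ and
mollifying at scale $r\le1$ gives $g$ with $\sup|g-s|\le r$ and
$\|g\|_{\cH_z}=O(r^{1-\nu})$. Moreover, $g=s_\Pi$ for
$\Pi=\frac12(g\otimes1+1\otimes g)$. Thus $d_{\rm L}\le2r+O(r^{1-\nu})\,d_{\rm HS}$. Taking
$r=d_{\rm L}/\max\{4,\operatorname{diam}\cY\}$ gives the remaining inequality.
\end{proof}

\begin{corollary}\label{cor_learning}
Let the unknown plant $\Sigma$ belong to a known subset of $\cN$.
\begin{enumerate}
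\item[\textnormal{(a)}] A model $\hat\Sigma\in\cN$ with $\sup|\hat F-F|\le\epsilon$ gives the
margins of all $1$-Lipschitz supply rates to within $\epsilon$.
\item[\textnormal{(b)}] Estimates of all these margins to within $\epsilon$ give, without
further data, a model with $\sup|\hat F-F|\le C_2\,\epsilon\log^{\ell+2}(2+1/\epsilon)$,
where $C_2$ depends only on $\cN$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is the upper bound in~\eqref{eq_equivalence}. For (b), choose any member of the
subset whose margins are within $\epsilon$ of the estimates. One exists, since $\Sigma$
qualifies. Then $d_{\rm L}\le2\epsilon$. Either $\delta\le\epsilon$,
or~\eqref{eq_equivalence} gives $\delta\le2C\epsilon\log^{\ell+2}(2+1/\epsilon)$.
\end{proof}

\begin{remark}
Neither reduction refers to the data. At any confidence level, the two minimax errors thus
agree up to the logarithmic factor, for every noise model and every passive or adaptive
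experiment.

For instance, take $\cU=\cY=[-1,1]$, $M=1$ and $c=1/4$, and run a deterministic learner that
uses $n\ge2$ noise-free snapshots on the plant $y_t=u_{t-1}/2$. In the variables
$(u_{t-1},\ldots,u_{t-\ell})$, some cube with side of order $n^{-1/\ell}$ contains neither a
snapshot nor the origin. Adding a bump with height of order $n^{-2/\ell}$ on this cube gives
another plant in $\cN$ with the same data. On one of the two plants, the learner's margin
error is therefore at least of order $n^{-2/\ell}/\log^{\ell+2}n$. The supply rates are
functions of only two variables, but the rate is governed by the memory length $\ell$.
\end{remark}

\section{Examples}\label{sec_examples}
\subsection{A distillation column}
Consider the four-tray column of~\cite{YT25}, with $\cU=[-0.5,0.5]$, sampled with a
zero-order hold of any length. The feed composition stays in $[0.28,0.84]$, so the cube
$[0,1]^4$ of compositions is invariant. In the holdup coordinates $H_ix_i$, the Jacobian of
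the vector field is tridiagonal, with positive entries next to the diagonal. Its column sums
are $-1.26/H_1$, $0$, $0$ and $-0.44/H_4$, where $1.26$ and $0.44$ are the two product flow
rates.

The transition matrix over one sampling interval therefore has positive entries and column
sums less than one, uniformly by compactness. After centering at the nominal steady state,
Assumption~\ref{as_fading} holds. The input enters the third equation with a positive
coefficient, so $\partial_uf$ has positive entries and the relative degree is one. By
Theorem~\ref{thm_smooth}, the static supply rates in the feed perturbation and the two
product compositions determine the full nonlinear response of the column, up to
interleaving.

\subsection{Two smooth plants with the same supply rates}
The relative degree in Theorem~\ref{thm_smooth} and analyticity in
Theorem~\ref{thm_analytic} cannot simply be omitted. Let $\chi_1,\ldots,\chi_4$ be nonzero
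$C^\infty$ bump functions on $\cU$, with disjoint supports that avoid $0$. Consider
\begin{align*}
\Sigma:\quad y_t&=\chi_1(u_{t-1})\,\chi_2(u_{t-2})\,\chi_3(u_{t-3})\,\chi_4(u_{t-4}),\\
\Sigma':\quad y_t&=\chi_1(u_{t-1})\,\chi_3(u_{t-2})\,\chi_2(u_{t-3})\,\chi_4(u_{t-4}).
\end{align*}
Label an input $i$ when it lies in the support of $\chi_i$. In a periodic input, or in a
finite input from rest, exchange the two middle values of every block labelled $4321$ or
$4231$. Such blocks do not overlap, so this operation is an involution. The output of
$\Sigma'$ for the new input equals the output of $\Sigma$ for the old one, and it is zero at
every exchanged position. The operation therefore only permutes the samples $z_t$.

By the two criteria in the proof of Lemma~\ref{lem_invariance}, we have
$\cD(\Sigma)=\cD(\Sigma')$ and $\cW(\Sigma)=\cW(\Sigma')$. However, $F\ne F'$, and both maps
depend on $u_{t-1}$, so no interleavings of them coincide.

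\section{Conclusion}\label{sec_conclusion}
We determined what the nonparametric dissipativity set knows about a fading-memory plant that
has relative degree one or is analytic and strictly proper. Although each static supply rate
ignores the order of the samples, all of them together determine the input--output map up to
interleaving. Passing from such a model to its kernel dissipativity set therefore discards
nothing but the time scale. For autoregressive plants it also saves essentially no data,
since uniform estimation of the margins is equivalent to identification up to a logarithmic
factor. Any larger statistical advantage of dissipativity learning must come from asking for
fewer supply rates, such as a single gain bound. The results are for discrete time.
Continuous-time plants, unstable equilibria, and the need for the logarithm
in~\eqref{eq_equivalence} remain open.

\end{document}
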